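# The Irreducible Variance of the Generalization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a trained predictor depends on which training set was drawn. Nadeau and Bengio showed that this variability undermines the usual tests for comparing learning algorithms, and their conservative test relies on its diminishing as the training set grows. It need not diminish. We determine how much of it is unavoidable. Any algorithm trained on $n_1$ examples, with a loss in $[0,1]$, can be converted using $n_2\le n_1$ further examples and $J$ training runs into one whose expected error is larger by at most $\sqrt{2/n_2}$ and whose error has variance of order at most

$$\min\Big\{1,\ \frac{b\,n_1}{n_2\,\min(n_2,\log J)}\Big\}.$$

Here $b$, taken to be at least of order $\log n_1$, is the number of bits in an example. For binary classification with unlabeled data, $b$ is of order $\log n_1$ whatever the input space. Nothing is assumed about the stability or the capacity of the algorithm. A matching lower bound shows that the rate is **optimal in all four parameters**. The construction also turns an algorithm that succeeds occasionally into one that succeeds almost always, with a vanishing fraction of additional examples when $b=o(n_1)$. Finally, it gives a finite-sample confidence interval for the generalization error of the unmodified algorithm.

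## 1 Training-Set Variability and its Removal

Two researchers who train the same algorithm on independent samples from one population obtain predictors of different quality. Dietterich (1998) and Nadeau and Bengio (2003) showed that a comparison of algorithms must allow for this, and it remains an important source of noise in benchmarks (Bouthillier et al., 2021). Nadeau and Bengio call the variance in question $\sigma_3$. It is the term that makes the hold-out $t$ test liberal. Their conservative test rests on their Conjecture 1, which says that the variance of a cross-validation estimate usually falls as the training set grows. Their reason is that the variability due to training should fall.

Nothing forces it to fall. Suppose that an algorithm has error $1/2$ until a certain example of probability $p$ appears in its training set, and error $0$ afterwards. Then $\sigma_3$ climbs from nearly $0$ to about $1/16$ as the training size approaches $(\log 2)/p$.

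Later work has dealt with such algorithms in three ways. One can exclude them by a stability assumption (Bousquet & Elisseeff, 2002; Austern & Zhou, 2020). One can make inference about the predictors actually fitted, so that $\sigma_3$ drops out (Bayle, Bayle, Janson, & Mackey, 2020; Du, Liu, Li, & Guo, 2026). Or one can show that they defeat every black-box test unless the data set is many times larger than the training set (Luo & Barber, 2024).

We ask whether the variability belongs to the learning problem or only to the algorithm. **Given any algorithm, is there one that is as accurate under every distribution and whose error hardly depends on the training set?**

The known remedies multiply the sample size. Mixing $t$ runs on disjoint samples divides $\sigma_3$ by $t$. Confidence boosting (Haussler, Kearns, Littlestone, & Warmuth, 1991) and the replicable predictors of Hopkins, Impagliazzo and Ye (2025) likewise use many independent training sets. Bagging (Breiman, 1996) reuses the data and makes any algorithm stable in an averaged sense (Soloff, Barber, & Willett, 2024; Barber & Samworth, 2026). It cannot cure the example above, because no subsample contains an example that the sample lacks.

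Let us fix notation. The examples $Z_1,Z_2,\ldots\in\mathcal Z$ are independent with unknown distribution $P$. A predictor $f$ has loss $Q(f,z)\in[0,1]$ and error $R(f)=E[Q(f,Z)]$. A *mixture* $\sum_j p_jf_j$ answers each test example with $f_j$ with probability $p_j$, so its loss is $\sum_jp_jQ(f_j,z)$. All maps are assumed measurable. For an algorithm $A$, possibly randomized, that takes $n_1$ examples, put

$${}_{n_1}\mu(A)=E[R(A(Z_1^{n_1}))],\qquad \sigma_3(A)=Var[R(A(Z_1^{n_1}))].$$

We suppose that we can draw artificial examples from a distribution $\nu$ such that

$$P(S)\le 2^b\,\nu(S)\quad\text{for all measurable }S\subseteq\mathcal Z. \tag{1}$$

The artificial examples need not resemble real ones, as the two main cases show.

- **Examples of $b$ bits.** If $|\mathcal Z|\le2^b$ and $\nu$ is uniform, then (1) holds for every $P$.
- **Unlabeled data.** In classification with at most $2^b$ labels, let $\nu$ attach a uniformly random label to an unlabeled input. Then (1) holds whatever the input space and the labeling mechanism.

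A *wrapper* $W$ is a learning algorithm that receives $n=n_1+n_2$ examples. It may evaluate $Q$, draw from $\nu$, and run $A$ on at most $J$ training sets of its choice. It has no other access to $A$ or $P$. We write $R(W)$ for the error of its output, and ${}_n\mu(W)$ and $\sigma_3(W)$ for the mean and variance of that error. Throughout, $1\le n_2\le n_1$ and $2\le J\le\infty$. We take $b$ to be an integer with $b\ge\log_2n$, enlarging it if necessary. The letters $c$ and $C$ denote positive universal constants, and $\|X\|=(E[X^2])^{1/2}$. Put

$$\ell=\min(n_2,\log J),\qquad v=\min\Big\{1,\frac{b\,n_1}{n_2\,\ell}\Big\}. \tag{2}$$

Our main result is that **$v$ is the order of the smallest variance that a wrapper can guarantee while keeping the accuracy of $A$**. Theorem 1 attains it, and Theorem 2 shows that it cannot be improved once $b\ge C\log n_1$. Three consequences stand out.

- With unlabeled data and one percent more labeled examples, every binary classification algorithm can be given $\sigma_3=O((\log n)/n)$. This is within a logarithm of the variance of a sample mean.
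- For $b$-bit examples, the variability of every algorithm can be made to vanish if and only if $n_2/\sqrt{bn_1}\to\infty$. When an example holds about $n_1$ bits, even doubling the sample is not enough.
- Computation reduces the variance at the rate $1/\log J$, and no faster.

Several ingredients come from earlier work. The fact that changing few examples can bring about any event of moderate probability is the blowing-up lemma (Ahlswede, Gács, & Körner, 1976), which Mahloujifar, Diochnos and Mahmoody (2019) used for poisoning attacks. Smoothing a statistic over neighboring data sets is familiar in differential privacy (Cummings & Durfee, 2020). We bound influences by a relative entropy as Impagliazzo, Moore and Russell (2014) do, and we control selection by a standard PAC-Bayesian argument (Catoni, 2007). The result closest in form is that of Bousquet et al. (2022), who convert any classification algorithm into one whose *mean* error is monotone in the sample size. They too sometimes weaken a predictor on purpose.

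Section 2 constructs a statistic and bounds its variance. Section 3 builds a predictor whose error follows that statistic. Section 4 proves the lower bound, Section 5 treats inference, and Section 6 concludes. Four standard facts, cited as (F1) to (F4), are collected in Appendix A.0.

## 2 Analysis of a Smoothed Validation Error

In this section we define a statistic $T$, show that it has small variance, and show that it lies essentially below the error of an ordinary run of $A$. If $\ell<160b$, then $v\ge1/160$ and there is nothing to gain. We therefore assume $\ell\ge160b$ whenever this construction is used.

Let $\tau\ge2$ be the largest power of two with $40b\tau^2\le\ell$, and put

$$B=8b,\qquad \Lambda=\{2\tau,4\tau,8\tau,\ldots,\tau^2\},\qquad m=\lfloor n_2/3\rfloor,\qquad k=\lceil n_1/m\rceil+1 .$$

We have $m\ge n_2/4$, $k\le6n_1/n_2$ and $\tau^2>\ell/(160b)$. Hence

$$B\tau^2\le\frac\ell5\le m,\qquad \frac k{\tau^2}\le960\,\frac{bn_1}{n_2\ell},\qquad \sum_{\lambda\in\Lambda}\frac1\lambda\le\frac1\tau,\qquad \sum_{\lambda\in\Lambda}e^{-\lambda/(2\tau)}<0.6. \tag{3}$$

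The data are used as follows.

- The first $n_1+m$ examples form the *pool*, which is divided into $m$ nonempty blocks of size at most $k$.
- The next $m$ examples form the *selection set*, and $\hat R(f)$ is the average loss on it. The following $m$ form the *calibration set*, with average loss $\hat R'(f)$.
- A *split* $s$ drops one example from each block and leaves a training set $D_s$ of size $n_1$. The symbol $E_s$ denotes the average over all splits.
- A *noisy run* on a training set $D$ replaces each example, independently with probability $1/n_1$, by a draw from $\nu$, and then runs $A$.

Every training set is shuffled before it is passed to $A$. This does not change the law of $A(Z_1^{n_1})$, and it lets us treat training sets as multisets. With the data held fixed and $f$ the outcome of a noisy run on $D$, define

$$F_\lambda(D)=\big(E_f[e^{-B\lambda\hat R(f)}]\big)^{1/B},\qquad M_\lambda=E_s[F_\lambda(D_s)], \tag{4}$$

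$$T=-\frac1\tau\log\sum_{\lambda\in\Lambda}e^{-\lambda/\tau}M_\lambda^{\tau/\lambda}. \tag{5}$$

Both $F_\lambda$ and $M_\lambda$ lie in $[e^{-\lambda},1]$, so $0\le T\le2$.

Informally, $T$ is the smallest selection error that $A$ can be made to produce, plus a charge for the luck required. An outcome that needs splits of probability $e^{-x}$ and replacements of probability $e^{-y}$ is charged about $2\sqrt{x+y/B}/\tau$. Guessing an entire missing example thus costs no more than a mildly unusual split. The first lemma makes this precise. For $i$ in the pool, let $M_{\lambda,i}$ be the average of $F_\lambda(D_s)$ over the splits that drop $i$. It does not depend on $Z_i$.

**Lemma 1** *For every $\lambda\in\Lambda$ and every $i$ in the pool, $\mathrm{Prob}(M_{\lambda,i}<M_\lambda/4)\le n^{-4}$.*

**Proof** Fix all the data except $Z_i$, and let $E_i$ denote expectation over $Z_i$. Let $D'$ consist of $n_1-1$ of the other examples. Let $H(z)$ be the expectation of $e^{-B\lambda\hat R(f)}$ when $D'$ is subjected to the replacements, $z$ is added unchanged, and $A$ is run. Then

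$$F_\lambda(D'+z)^B=\Big(1-\frac1{n_1}\Big)H(z)+\frac1{n_1}\int H\,d\nu .$$

By (1), for every $z'$,

$$E_i[F_\lambda(D'+Z_i)^B]\le2^b\int H\,d\nu\le n_12^b\,F_\lambda(D'+z')^B .$$

Given a split $s$, let $s'$ be the split that drops $i$ and agrees with $s$ on the other blocks. Either $s'=s$, or $D_{s'}$ is obtained from $D_s$ by exchanging $Z_i$ for another example. In both cases $E_i[F_\lambda(D_s)^B]\le4^bF_\lambda(D_{s'})^B$, since $n_1\le2^b$. When $s$ is uniform, $s'$ is uniform among the splits that drop $i$. Minkowski's inequality in $L^B$ therefore gives $E_i[M_\lambda^B]\le4^bM_{\lambda,i}^B$. By Markov's inequality, the probability in question is at most $4^{b-B}\le n^{-4}$. ∎

Next we measure how strongly (4) favors some splits over others. Let $\rho_\lambda$ be the distribution on splits that is proportional to $F_\lambda(D_s)$, and let $\kappa_\lambda$ be its relative entropy with respect to the uniform distribution. The weights of the terms in (5) are

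$$\pi_\lambda=e^{\tau T}e^{-\lambda/\tau}M_\lambda^{\tau/\lambda},\qquad \sum_{\lambda\in\Lambda}\pi_\lambda=1.$$

An individual $\kappa_\lambda$ can be large. When it is, the term at $2\lambda$ outweighs the term at $\lambda$, and the following bound results.

**Lemma 2** *For all data, $\sum_{\lambda\in\Lambda}\pi_\lambda\kappa_\lambda/\lambda^2\le3/\tau^2$.*

**Proof** Jensen's inequality gives $F_\lambda^2\le F_{2\lambda}$, and also

$$\kappa_\lambda=\sum_s\rho_\lambda(s)\log\frac{F_\lambda(D_s)}{M_\lambda}\le\log\frac{E_s[F_\lambda(D_s)^2]}{M_\lambda^2}\le\log\frac{M_{2\lambda}}{M_\lambda^2}.$$

If $\lambda<\tau^2$, then $2\lambda\in\Lambda$ and $\pi_{2\lambda}/\pi_\lambda=e^{-\lambda/\tau}(M_{2\lambda}/M_\lambda^2)^{\tau/(2\lambda)}$. Using $\log x\le x$ and $\lambda\ge2\tau$, we get

$$\frac{\kappa_\lambda}{\lambda^2}\le\frac2{\tau^2}+\frac2{\lambda\tau}\log\frac{\pi_{2\lambda}}{\pi_\lambda}\le\frac1{\tau^2}\Big(2+\frac{\pi_{2\lambda}}{\pi_\lambda}\Big).$$

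If $\lambda=\tau^2$, then $F_\lambda/M_\lambda\le e^\lambda$ gives $\kappa_\lambda/\lambda^2\le1/\tau^2$. Multiply by $\pi_\lambda$ and sum. ∎

**Proposition 1** *For every algorithm $A$ and every $P$ satisfying (1), $Var[T]\le200k/\tau^2$.*

**Proof** We apply the Efron–Stein inequality (F1). For $i$ in the pool, let $T_i$ be given by (5) with $M_{\lambda,i}$ in place of $M_\lambda$. It lies in $[0,2]$ and does not depend on $Z_i$. With $u_{\lambda,i}=M_{\lambda,i}/M_\lambda$,

$$e^{\tau(T-T_i)}=\sum_{\lambda\in\Lambda}\pi_\lambda\,u_{\lambda,i}^{\tau/\lambda}. \tag{6}$$

Let $\mathcal G$ be the event that $u_{\lambda,i}\ge1/4$ for all $\lambda$ and $i$. On $\mathcal G$ the right side of (6) is at least $1/2$, because $\tau/\lambda\le1/2$. On $[1/2,\infty)$ the logarithm is $2$-Lipschitz and $x\mapsto x^{2\tau/\lambda}$ is $(4\tau/\lambda)$-Lipschitz. Hence, on $\mathcal G$,

$$(T-T_i)^2\le\Big(8\sum_\lambda\pi_\lambda\frac{|\sqrt{u_{\lambda,i}}-1|}{\lambda}\Big)^2\le64\sum_\lambda\frac{\pi_\lambda}{\lambda^2}\big(\sqrt{u_{\lambda,i}}-1\big)^2 .$$

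If $i$ belongs to the block $I$, then $u_{\lambda,i}=|I|\,\rho_\lambda(s\text{ drops }i)$. Thus

$$\sum_{i\in I}\big(\sqrt{u_{\lambda,i}}-1\big)^2=|I|\sum_{i\in I}\Big(\sqrt{\rho_\lambda(s\text{ drops }i)}-|I|^{-1/2}\Big)^2 .$$

A uniform split treats the blocks independently. By (F3), these expressions therefore add up over the blocks to at most $k\kappa_\lambda$. Lemma 2 now gives

$$\sum_i(T-T_i)^2\le192\,k/\tau^2\quad\text{on }\mathcal G .$$

Off $\mathcal G$ the sum is at most $4n$. By Lemma 1 and $|\Lambda|\le n$, the complement of $\mathcal G$ has probability at most $n^{-2}$, so it contributes at most $4/n$.

Finally, replacing one selection example by a fixed point changes every $\hat R(f)$ by at most $1/m$. By (4) and (5), it changes $T$ by at most $1/m$. The selection set thus contributes at most $1/m$. The total is at most $192k/\tau^2+4/n+1/m$, and (3) finishes the proof. ∎

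Let $f_0=A(D_s)$ be the outcome of one ordinary run, without replacements, on an independent uniform split. It has the same law as $A(Z_1^{n_1})$.

**Lemma 3** $\|(T-R(f_0))_+\|\le4/\tau$.

**Proof** A noisy run makes no replacement with probability $(1-1/n_1)^{n_1}\ge1/4$. With Jensen's inequality this gives

$$M_{2\tau}\ge4^{-1/B}E[e^{-2\tau\hat R(f_0)}\mid\text{data}].$$

Keeping only the term $\lambda=2\tau$ in (5) gives $e^{-2\tau T}\ge e^{-4}M_{2\tau}$. Since $4^{1/B}<e$, we obtain $E[e^{2\tau(T-\hat R(f_0))-5}]\le1$. By (F4), $\|(T-\hat R(f_0))_+\|\le3/\tau$. As $f_0$ is independent of the selection set, $\|\hat R(f_0)-R(f_0)\|\le1/(2\sqrt m)\le1/\tau$. ∎

## 3 Reduction of $\sigma_3$

The statistic $T$ is nearly constant, and an ordinary run does not do much better than $T$. We now find a second predictor that does not do much worse than $T$, and interpolate between the two.

### 3.1 The wrapper

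Let $K=\lceil e^{18b\tau^2}\rceil$. The wrapper $W$ has three steps.

1. **Explore.** Draw $K$ independent uniform splits. On the $j$-th, make $K$ independent noisy runs, with outcomes $f_{j1},\ldots,f_{jK}$. Compute
$$\hat M_\lambda=\frac1K\sum_{j=1}^K\Big(\frac1K\sum_{l=1}^Ke^{-B\lambda\hat R(f_{jl})}\Big)^{1/B},$$
and let $\hat T$ be given by (5) with $\hat M_\lambda$ in place of $M_\lambda$.

2. **Select.** Let $g_\lambda$ be the mixture of the $f_{jl}$ with weights proportional to $e^{-B\lambda\hat R(f_{jl})}$. Let $\lambda^*$ maximize $e^{-\lambda/(2\tau)}\hat M_\lambda^{\tau/\lambda}$ over $\Lambda$, and put $f_1=g_{\lambda^*}$.

3. **Calibrate.** Make the ordinary run $f_0$. Return a mixture $f$ of $f_0$ and $f_1$ such that
$$\hat R'(f)=\min\big\{\hat R'(f_0),\ \max\{\hat T,\hat R'(f_1)\}\big\}. \tag{7}$$

The right side of (7) lies between $\hat R'(f_0)$ and $\hat R'(f_1)$, so such a mixture exists. The number of runs is $K^2+1\le e^{40b\tau^2}\le J$. When $\ell<160b$, we simply let $W$ return $A(Z_1^{n_1})$.

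Step 3 gives up part of the advantage of $f_1$. A user who is only concerned about unusually large errors can stop after Step 2.

### 3.2 Its mean and variance

**Lemma 4** $\|\hat T-T\|\le1/\tau$.

**Proof** See Appendix A.1.

**Lemma 5** $\|(R(f_1)-\hat T)_+\|\le1/\tau$.

**Proof** Write $\mathrm{av}$ for the average over the $K^2$ predictors $f_{jl}$, and put

$$X_\lambda=\log\mathrm{av}\big[e^{B\lambda(R-\hat R)}\big]-\frac{B^2\lambda^2}{8m}.$$

The $f_{jl}$ are independent of the selection set, so $E[e^{X_\lambda}]\le1$ by (F2). Jensen's inequality gives both

$$e^{B\lambda R(g_\lambda)}\le\frac{\mathrm{av}[e^{B\lambda(R-\hat R)}]}{\mathrm{av}[e^{-B\lambda\hat R}]}\qquad\text{and}\qquad \hat M_\lambda^B\le\mathrm{av}[e^{-B\lambda\hat R}]. \tag{8}$$

Since $B/m\le1/\tau^2$, it follows that

$$R(g_\lambda)\le-\frac1\lambda\log\hat M_\lambda+\frac\lambda{8\tau^2}+\frac{X_\lambda}{B\lambda}.$$

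By the choice of $\lambda^*$ and the last bound in (3), $e^{-\tau\hat T}\le e^{-\lambda^*/(2\tau)}\hat M_{\lambda^*}^{\tau/\lambda^*}$. Equivalently,

$$\hat T\ge-\frac1{\lambda^*}\log\hat M_{\lambda^*}+\frac{\lambda^*}{2\tau^2}.$$

Therefore $(R(f_1)-\hat T)_+\le\sum_\lambda(X_\lambda)_+/(B\lambda)$. Apply (F4) and (3). ∎

**Theorem 1** *For every algorithm $A$, every loss with values in $[0,1]$ and every $P$ satisfying (1), the wrapper $W$ has the following properties.*

1. ${}_n\mu(W)\le{}_{n_1}\mu(A)+\sqrt{2/n_2}$.
2. $\sigma_3(W)\le Cv$.
3. $E\big[\big({}_n\mu(W)-R(A(Z_1^{n_1}))\big)_+^2\big]\le Cv$.

The third property says that a typical run of $W$ is about as good as the lucky runs of $A$.

**Proof** If $\ell<160b$, all three claims are immediate. Otherwise let $\Delta=\max_{j=0,1}|\hat R'(f_j)-R(f_j)|$. The pair $(f_0,f_1)$ is independent of the calibration set, so $\|\Delta\|\le1/\sqrt{2m}\le1/\tau$. Since $f$ is a mixture of this pair, $|R(f)-\hat R'(f)|\le\Delta$.

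By (7), $R(f)\le\hat R'(f_0)+\Delta$. Taking expectations and using $m\ge n_2/4$ proves the first claim.

Equation (7) also gives

$$|R(f)-\hat T|\le2\Delta+(R(f_1)-\hat T)_++(\hat T-R(f_0))_+ .$$

By Lemmas 3, 4 and 5, the right side has norm at most $8/\tau$. Put $t=E[T]$. Proposition 1 and Lemmas 3 and 4 then yield

$$\|R(f)-t\|\le\frac{9+\sqrt{200k}}\tau,\qquad \|(t-R(f_0))_+\|\le\frac{4+\sqrt{200k}}\tau .$$

The first norm bounds both $\sqrt{\sigma_3(W)}$ and $|{}_n\mu(W)-t|$. So the left sides of the second and third claims are at most $Ck/\tau^2$. They are also at most $1$, and (3) completes the proof. ∎

**Corollary 1** *Suppose that $A$ reaches error at most $r$ with probability at least $p$. Let $\eta,\delta>0$. If $J\ge e^{n_2}$ and*

$$\frac C\eta\sqrt{\frac{b\,n_1}{\min(p,\delta)}}\ \le\ n_2\ \le\ n_1,$$

*then $W$ reaches error at most $r+\eta$ with probability at least $1-\delta$.*

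**Proof** Here $v\le bn_1/n_2^2$. The third claim of Theorem 1 gives $p\,({}_n\mu(W)-r)_+^2\le Cv$, so ${}_n\mu(W)\le r+\eta/2$ when the constant in the hypothesis is large enough. Now apply Chebyshev's inequality with the second claim. ∎

Classical confidence boosting multiplies the sample size by about $p^{-1}\log(1/\delta)$. For fixed $p,\delta,\eta$ and $b=o(n_1)$, Corollary 1 replaces this factor by $1+o(1)$. Up to an arbitrarily small change in accuracy, succeeding one time in a hundred therefore takes asymptotically as many examples as succeeding ninety-nine times in a hundred.

As described, $W$ draws about one artificial example per run. This is more than is needed.

**Proposition 2** *Theorem 1 also holds for a wrapper that makes at most $n2^{7b}$ draws from $\nu$. In particular, for binary classification, a number of unlabeled inputs polynomial in $n$ suffices.*

**Proof** See Appendix A.2.

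Table 1 compares the guarantees.

| Method | Labeled examples | Runs of $A$ | Guaranteed $\sigma_3$ |
|---|---|---|---|
| $A$ itself | $n_1$ | $1$ | $1/4$ |
| Mixture of independent runs | $tn_1$ | $t$ | $1/(4t)$ |
| $W$, two labels, unlabeled data | $(1+\epsilon)n_1$ | $n^t$ | $O(1/(\epsilon t))$ |
| $W$, two labels, unlabeled data | $(1+\epsilon)n_1$ | $e^{\epsilon n_1}$ | $O((\log n)/(\epsilon^2n))$ |
| $W$, examples of $b$ bits | $(1+\epsilon)n_1$ | $e^{\epsilon n_1}$ | $O(b/(\epsilon^2n))$ |

Table 1: Variance guarantees that hold for every algorithm $A$. Here $0<\epsilon\le1$, and the third row assumes $t\log n\le\epsilon n_1$.

## 4 Optimality of the Rate

We now show that $v$ cannot be improved, even if the wrapper may lose a constant amount of accuracy and may return any randomized classifier. The hard problems contain rare and informative examples, as do those of Luo and Barber (2024). Here many such examples are needed, and a small change in their frequency takes the problem from impossible to easy. The Cramér–Rao argument then forces the error of any competent learner to fluctuate.

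**Theorem 2** *Let $n_1\ge C$ and $b\ge C\log n_1$. There is a binary classification problem, with the 0–1 loss, $|\mathcal Z|\le2^b$ and $\nu$ uniform, for which the following hold.*

1. *Every wrapper that satisfies ${}_n\mu(W)\le{}_{n_1}\mu(A)+1/10$ for all $A$ and $P$ has $\sigma_3(W)\ge cv$ for some $A$ and $P$.*
2. *When $J=\infty$, one fixed $A$ suffices. Every learning algorithm $W$ that uses $n$ examples and satisfies the accuracy condition for this $A$ and all $P$ has $\sigma_3(W)\ge c\min\{1,bn_1/n_2^2\}$ for some $P$, even if it was designed with full knowledge of $A$.*

**Proof** *Parameters.* We may assume $n_2\ge127\sqrt{n_1}$. Otherwise we raise $n_2$ to $\lceil127\sqrt{n_1}\rceil\le n_1$ and let $W$ ignore the added examples. The new value of $v$ is at least $128^{-2}$, so only a constant is lost.

We say that we are in Case I if $\ell=n_2$, and put $\chi=1$. Otherwise we are in Case II, where $\ell=\log J$, and put $\chi=0$. In both cases $\chi n_2\le\ell$. Define

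$$\epsilon=\frac{n_2}{n_1},\qquad \beta=\Big\lfloor\frac b2\Big\rfloor-1,\qquad h=\max\Big\{\frac{400}\epsilon,\frac{3\ell+21}\beta\Big\},\qquad q=\frac h\epsilon,$$

$$\gamma_-=\frac qn,\qquad \gamma_+=\frac{q+3h}{n_1},\qquad d=\lfloor\chi n_1+\beta(q+2h)\rfloor-10,\qquad N=(2n_1)^3 .$$

For $C$ large we have $\beta\ge\max(160,b/3)$. Together with $n_2^2\ge16000\,n_1$, this gives $h\le n_2/40$. Since $\ell\ge\log2$, we also have $3\ell+21\le34\ell$. It follows that

$$\gamma_-<\gamma_+\le\frac{4h}{n_2}\le0.1,\qquad n(\gamma_+-\gamma_-)\le7h,\qquad q+3h\le\frac{h^2}{100},\qquad h\epsilon\le\frac{400}v. \tag{9}$$

*The distributions.* To each index $x\in\{1,\ldots,N\}$ we attach a vector $a_x\in\mathbb F_2^d$ and a matrix $G_x\in\mathbb F_2^{(\beta+\chi)\times d}$, to be fixed below. Let $w\in\mathbb F_2^d$ be a secret. In Case I put $\phi(x)=\langle a_x,w\rangle$. In Case II let $\phi:\{1,\ldots,N\}\to\{0,1\}$ be a separate parameter.

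To draw an example from $P_\gamma$, choose $x$ uniformly. With probability $1-\gamma$ the example is *ordinary*, with input $x$ and label $\phi(x)$. With probability $\gamma$ it is a *hint*, with input $(x,G_xw)$ and label $0$. The space of input–label pairs has size at most $4N2^{b/2}\le2^b$.

A hint supplies $\beta+\chi$ linear equations in $w$. An ordinary example supplies one equation in Case I and none in Case II. The number of hints is binomial. By Chebyshev's inequality and (9), each of the following events has probability at least $0.99$.

- A sample of size $n_1$ from $P_{\gamma_+}$ has at least $q+2h$ hints, and hence at least $d+10$ equations.
- A sample of size $n$ from $P_{\gamma_-}$ has at most $q+h$ hints, and hence at most $d+11+\chi n_2-\beta h\le d-10-2\ell$ equations.

Choose all the $a_x$ and $G_x$ independently and uniformly at random. Among $n+1$ uniform indices, a repetition has probability at most $n^2/N\le0.001$. Without repetitions, the coefficient vectors of the equations are independent and uniform. A family of $d+10$ such vectors fails to span $\mathbb F_2^d$ with probability at most $2^{-10}$. A uniform vector falls in a given subspace of dimension at most $d-10$ with probability at most $2^{-10}$. So each of the next two events has probability at most $0.012$.

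- (a) The coefficient vectors of a sample of size $n_1$ from $P_{\gamma_+}$ do not span $\mathbb F_2^d$.
- (b) For a fresh uniform $x$, the vector $a_x$ lies in the span of the coefficient vectors of a sample of size $n$ from $P_{\gamma_-}$.

Neither event involves $w$ or $\phi$. We fix the $a_x$ and $G_x$ so that the two probabilities add up to at most $0.025$.

*The algorithm.* Given a training set, $A$ tries to solve its equations. In Case I, if there is a unique solution $w'$, it returns $x\mapsto\langle a_x,w'\rangle$. This $A$ does not depend on $w$. In Case II, $A$ has $w$ and $\phi$ built in, and returns $\phi$ if there is a unique solution and that solution equals $w$. In all other circumstances it returns the zero classifier. It always predicts $0$ on hints.

Outside (a), the output of $A$ makes no error under $P_{\gamma_+}$. Writing $\mu(\gamma)$ for ${}_n\mu(W)$ under $P_\gamma$, the accuracy condition gives

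$$\mu(\gamma_+)\le0.125\quad\text{for every value of the parameters.} \tag{10}$$

*The problem is hard at $\gamma_-$.* In Case I draw $w$ uniformly. Given the sample, $w$ is uniform on the solution set of its equations. Outside (b), the label of a fresh ordinary input is then a fair coin. So the average of $\mu(\gamma_-)$ over $w$ is at least $0.9\times0.975/2>0.43$. This holds for any learning algorithm.

In Case II draw $w$ and $\phi$ independently and uniformly. Let $W_0$ be the wrapper executed with the same data and random choices, but with its runs of $A$, at most $J$ in number, all answered by the zero classifier. Each training set that $W_0$ submits determines at most one candidate solution. Unless one of these candidates equals $w$, the executions of $W$ and $W_0$ coincide.

Given the sample and the random choices, the candidates are fixed and $w$ is uniform on the solution set. With probability at least $0.99$ that set has at least $2^{10+2\ell}$ elements. Since $J=e^\ell$, the executions differ with probability at most $0.01+2^{-10}<0.011$. Moreover, $W_0$ sees $\phi$ at no more than $n$ indices. So the average of $\mu(\gamma_-)$ is at least $0.45(1-n/N)-0.011>0.43$.

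In either case we can fix the parameters, and with them $A$, so that

$$\mu(\gamma_-)\ge0.43. \tag{11}$$

*From slope to variance.* A possible sample with $H$ hints has probability $N^{-n}\gamma^H(1-\gamma)^{n-H}$. The score $S=H/\gamma-(n-H)/(1-\gamma)$ has mean zero. For $\gamma\in[\gamma_-,\gamma_+]$ its variance is $n/(\gamma(1-\gamma))\le2n^2/q$. The law of the output of $W$ given the sample does not depend on $\gamma$. The error of a fixed classifier is affine in $\gamma$, with slope in $[-1,1]$. Differentiating the finite sum over samples gives

$$|\mu'(\gamma)|\le1+|Cov[R(W),S]|\le1+n\sqrt{2\bar\sigma/q},$$

where $\bar\sigma$ is the largest value of $\sigma_3(W)$ for $\gamma\in[\gamma_-,\gamma_+]$. Integrate over this interval and use (9), (10) and (11):

$$0.305\le0.1+7h\sqrt{2\bar\sigma/q}=0.1+\sqrt{98\,h\epsilon\,\bar\sigma}.$$

Hence $\bar\sigma\ge1/(2450\,h\epsilon)\ge10^{-6}v$. This proves the first claim. When $J=\infty$ we are in Case I, which proves the second. ∎

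The same proof applies if $G_xw$ is regarded as a label on which no loss is charged. The input is then uniform on $\{1,\ldots,N\}$ under every $P_\gamma$. So the rate is also optimal with unlimited unlabeled data when there are $2^b$ labels and $b\ge C\log n_1$.

## 5 Inference about the Generalization Error

The construction gives confidence intervals for two different targets.

1. **The converted algorithm.** Let $\hat\mu$ be a cross-validation estimate for $W$, based on any number of random splits into $n$ training examples and $n_3$ test examples. Each hold-out average has mean ${}_n\mu(W)$ and variance at most $\sigma_3(W)+1/(4n_3)$. Averaging cannot increase this variance, so
$$Var[\hat\mu]\le Cv+\frac1{4n_3}.$$
With $n_2$ proportional to $n_1$ and $J\ge e^{n_2}$, the first term is of order $b/n$. This is the kind of decay that Conjecture 1 of Nadeau and Bengio anticipates. It now holds for every $A$ and every $P$ satisfying (1). Chebyshev's inequality gives a conservative interval for ${}_n\mu(W)$, and no correlation between splits has to be estimated.

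2. **The original algorithm.** By Lemma 3, $\hat T$ is nearly a lower bound for ${}_{n_1}\mu(A)$. Put $\hat T_-=\hat T$. Let $\hat T_+$ be one minus the statistic that Step 1 computes for the loss $1-Q$. For $0<\alpha<1$, define
$$\mathcal I=\Big[\hat T_--\frac{20}\tau\sqrt{\frac{2k}\alpha},\ \ \hat T_++\frac{20}\tau\sqrt{\frac{2k}\alpha}\,\Big]\cap[0,1].$$

The interval $\mathcal I$ is always valid, and it is short when the error of $A$ happens to be concentrated.

**Theorem 3** *Let $\ell\ge160b$ and let $P$ satisfy (1).*

1. *For every algorithm $A$, $\mathrm{Prob}({}_{n_1}\mu(A)\in\mathcal I)\ge1-\alpha$.*
2. *Let $\tilde f$ be the outcome of a noisy run on $Z_1^{n_1}$. Suppose that $E[e^{\theta(R(\tilde f)-a)}]\le2e^{\theta^2/\ell}$ for some number $a$ and all real $\theta$. Then the expected length of $\mathcal I$ is at most $C\sqrt{v/\alpha}$.*

**Proof** Lemma 3 gives $E[T]\le{}_{n_1}\mu(A)+4/\tau$. With Proposition 1 and Lemma 4,

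$$\|(\hat T_--{}_{n_1}\mu(A))_+\|\le(5+\sqrt{200k})/\tau\le20\sqrt k/\tau .$$

By Markov's inequality, the lower endpoint exceeds ${}_{n_1}\mu(A)$ with probability at most $\alpha/2$. The same argument for $1-Q$ handles the upper endpoint.

For the second claim, each $f_{jl}$ has the law of $\tilde f$ and is independent of the selection set. By (8), (F2) and (3),

$$E[\hat M_\lambda^B]\le2\exp\Big(-B\lambda a+B^2\lambda^2\Big(\frac1\ell+\frac1{8m}\Big)\Big)\le2\exp\Big(-B\lambda a+\frac{B\lambda^2}{2\tau^2}\Big).$$

Since $\tau/(B\lambda)\le1/16$, Jensen's inequality gives $E[\hat M_\lambda^{\tau/\lambda}]\le2^{1/16}e^{-\tau a+\lambda/(2\tau)}$. Summing as in (5) and using (3), we get $E[e^{\tau(a-\hat T_-)}]\le1$. Thus $E[(a-\hat T_-)_+]\le1/\tau$ by (F4), and likewise $E[(\hat T_+-a)_+]\le1/\tau$. The expected length is at most $\min\{1,(2+40\sqrt{2k/\alpha})/\tau\}$, and (3) finishes the proof. ∎

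To compare two algorithms, train both on each training set, regard the pair $(f,f')$ as one predictor, and use the loss $(1+Q(f,z)-Q(f',z))/2$.

Theorem 3 treats $A$ as a black box and uses only $n\le2n_1$ labeled examples. This is consistent with Luo and Barber (2024), whose impossibility result asks for validity under all distributions on an infinite space, with no side information. Under (1), any example on which the algorithm might secretly depend can also be produced by $\nu$.

## 6 Conclusion

We have determined, up to constant factors, how far the variability due to the training set can be reduced for an arbitrary learning algorithm without losing accuracy. The answer (2) depends on the number of additional examples, the number of training runs and the information that one example can carry. It does not depend on the stability or the capacity of the algorithm. When examples are short compared with the sample size, or when labels are few and unlabeled data are available, a vanishing fraction of additional examples removes the variability. When one example can carry as many bits as there are examples, some problems force it on every competent learner.

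These results describe what is possible in principle. The constants are large, we report no simulations, and the best rate takes exponentially many training runs, which Theorem 2 shows is unavoidable for a general wrapper. We have bounded the variance by a decaying function of the sample size, and have not shown that it decreases at every step. It remains open whether the factor $\log n$ is needed for two labels with unlabeled data, and which particular algorithms admit a comparable conversion at modest computational cost.

## Appendix

### A.0 Some standard facts

- **(F1) Efron–Stein inequality** (Boucheron, Lugosi, & Massart, 2013, Theorem 3.1). Let $T$ be a square-integrable function of independent random variables, and let $T_i$ be any square-integrable function of all of them except the $i$-th. Then $Var[T]\le\sum_iE[(T-T_i)^2]$.

- **(F2) Hoeffding's lemma** (ibid., Lemma 2.2). If $\bar X$ is the average of $m$ independent variables with values in $[0,1]$, then $E[e^{\theta(\bar X-E[\bar X])}]\le e^{\theta^2/(8m)}$ for all real $\theta$.

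- **(F3) Relative entropy.** Let $\rho$ be a distribution on a finite product space, with marginals $\rho_g$, and let $u=\otimes_gu_g$. Then
$$\sum_g\sum_i\big(\sqrt{\rho_g(i)}-\sqrt{u_g(i)}\big)^2\le\sum_gKL(\rho_g\,\|\,u_g)\le KL(\rho\,\|\,u).$$
The first inequality follows from $-\log x\ge2(1-\sqrt x)$. In the second, the two sides differ by $KL(\rho\,\|\otimes_g\rho_g)\ge0$.

- **(F4)** If $E[e^X]\le1$, then $\|X_+\|\le1$, because $x^2\le e^x$ for $x\ge0$.

### A.1 Proof of Lemma 4

Condition on the data. Given the $j$-th split $s_j$, the inner average in $\hat M_\lambda$ has mean $F_\lambda(D_{s_j})^B$ and standard deviation at most $1/(2\sqrt K)$. The map $x\mapsto x^{1/B}$ is $e^{B\lambda}$-Lipschitz on $[e^{-B\lambda},1]$. The average of the $F_\lambda(D_{s_j})$ has mean $M_\lambda$ and standard deviation at most $1/(2\sqrt K)$. Hence $\|\hat M_\lambda-M_\lambda\|\le e^{B\lambda}/\sqrt K$.

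By (5), $|\hat T-T|\le\max_\lambda\lambda^{-1}|\log\hat M_\lambda-\log M_\lambda|$. The logarithm is $e^\lambda$-Lipschitz on $[e^{-\lambda},1]$. Therefore

$$\|\hat T-T\|\le\sum_{\lambda\in\Lambda}\frac{e^{(B+1)\lambda}}{\lambda\sqrt K}\le\frac{e^{9b\tau^2}}{\tau\sqrt K}\le\frac1\tau .\qquad∎$$

### A.2 Proof of Proposition 2

Let $U=2^{7b}$. Draw $n$ independent *reservoirs*, each consisting of $U$ examples from $\nu$. For each reservoir, carry out Steps 1 and 2 on the same labeled data, with the empirical distribution of the reservoir in place of $\nu$. Average the $n$ values of $\hat T$, mix the $n$ predictors $f_1$ equally, and carry out Step 3. The number of runs is $nK^2+1\le e^{40b\tau^2}\le J$.

Lemmas 2 to 5 do not use (1), so they hold given any reservoir. Lemmas 3 to 5 pass to the averages by the triangle inequality. To bound the variance of the average $\bar T$ of the $n$ statistics $T$, apply (F1) to the examples and the $n$ reservoirs. The reservoirs contribute at most $n(2/n)^2=4/n$. For an example $i$, the square $(\bar T-\bar T_i)^2$ is at most the average of the squares $(T-T_i)^2$. The proofs of Proposition 1 and Theorem 1 therefore go through once Lemma 1 is established, with the probability now also taken over one reservoir.

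By (1), it is enough to bound that probability by $2^{-b}n^{-4}$ when $Z_i$ is drawn from $\nu$. In that case $y_0=Z_i$ and the reservoir points $y_1,\ldots,y_U$ are independent and identically distributed.

Write $F_\lambda(D)^B$ as a sum of nonnegative terms, one for each pattern of replacements. In a term, keeping an example has weight $1-1/n_1$, and replacing it by a given $y_j$ has weight $1/(n_1U)$. Define $F^+$ by the same formula and the same weights, with all of $y_0,\ldots,y_U$ allowed as replacements. Define $F^{(j)}$ by allowing all except $y_j$. Let $M^+$ and $M^{(j)}$ be their averages over the splits that drop $i$. In particular, $M^{(0)}=M_{\lambda,i}$.

Keeping $Z_i$ produces the same training set as replacing another example $z'$ by $y_0$. Comparing terms gives

$$F_\lambda(D'+Z_i)^B\le n_1U\,F^+(D'+z')^B .$$

We also have $F_\lambda\le F^+$ and $n_1U\le2^B$. Pairing $s$ with $s'$ as in Lemma 1, we obtain $M_\lambda\le2M^+$. The event $M_{\lambda,i}<M_\lambda/4$ thus implies $M^{(0)}<M^+/2$.

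Each term uses at most $n_1$ of the points $y_j$, so $\sum_j\big(1-(F^{(j)}/F^+)^B\big)\le n_1$. Since $1-x\le1-x^B$ on $[0,1]$, we get $\sum_j(F^+-F^{(j)})\le n_1F^+$. Averaging over the splits that drop $i$ gives

$$\sum_{j=0}^U(M^+-M^{(j)})\le n_1M^+ .$$

At most $2n_1$ indices $j$ can therefore satisfy $M^{(j)}<M^+/2$. By exchangeability, $0$ is one of them with probability at most $2n_1/U\le2^{-5b}\le2^{-b}n^{-4}$. ∎
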